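# BLIND SUBSPACE SPLITTING FOR ARBITRARY PARTITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace splitting is the task of clustering the entries of a mixed-features vector according to $K$ given subspaces. In the applications behind it, the subspaces are unknown and the partitions are highly structured. This paper gives a polynomial-time algorithm for that *blind* problem. The data form a $d\times n$ matrix whose entries come from $K$ rank-$r$ matrices with Gaussian factors, according to an arbitrary hidden pattern, with outliers and missing entries. If each class is well connected, the algorithm labels every entry correctly and recovers the $K$ matrices. Both $r$ and $K$ may be a small power of $\min\{d,n\}$, and the exponent of the running time depends on neither. The result follows from a stronger one. A Gaussian low-rank matrix can be list-decoded from a polynomially small, well-connected set of its entries, even if their positions are unknown and all other entries are arbitrary numbers chosen independently of it.

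## 1 INTRODUCTION

Low-dimensional models usually assign each data vector to one source. Many measurements are not like that: a sequencing run pools several organisms, and a streaming account pools several viewers. Pimentel-Alarcón and Pimentel-Alarcón [1] model such data as *mixed-features vectors*, whose entries come from several subspaces, and call the task of labeling the entries *subspace splitting*. They study its identifiability when the subspaces are known. Their one algorithm with a recovery guarantee takes about $K^{r+1}$ iterations under random labels.

Their applications ask for more. The subspaces must be learned from the mixed vectors themselves, and the labels cannot be assumed random. This blind problem is mixture matrix completion [2] with a worst-case pattern, for which [2] gives identifiability conditions and a heuristic. The evident exact method searches for singular $(r+1)\times(r+1)$ submatrices. Its cost is exponential in $r$, and a dense class need not contain such a submatrix at all.

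This paper (i) solves the blind problem exactly, in time polynomial in all parameters, for every well-connected dense pattern, and (ii) shows that each class can be found whatever the remaining entries contain.

## 2 PROBLEM STATEMENT AND FUNDAMENTAL THEORY

Let $X^k=U^k\Sigma^kV^{k\top}$, $k=1,\dots,K$, be $d\times n$ matrices of rank $r$. Let $\Omega_0,\dots,\Omega_K$ be disjoint subsets of $[d]\times[n]$. We observe a matrix $Y$ that equals $X^k$ on $\Omega_k$, holds outliers on $\Omega_0$, and is missing elsewhere. Each column is thus an incomplete mixed-features vector with its own partition. Given only $Y$ and $r$, we want the sets $\Omega_k$ and the matrices $X^k$.

Put $N=\min\{d,n\}$ and $L=N^c$, where $c>0$ is a small absolute constant. Throughout, $N$ is sufficiently large, $r\le L$, and $\log(dn)\le L$.

**A1** The entries of all $U^k\in\mathbb R^{d\times r}$ and $V^k\in\mathbb R^{n\times r}$ are independent standard Gaussians. Each $\Sigma^k$ is fixed and unknown, with singular values in $[1/L,L]$.

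**A2** The sets $\Omega_k$ are fixed. The outliers are independent of each other and of the factors, and have densities bounded by $L$.

With $\Sigma^k=I$, this is the distribution of the noiseless experiments in [1].

To describe connectivity, give each row weight $1/d$ and each column weight $1/n$. Nonempty sets $A$ of rows and $B$ of columns form an **$\epsilon$-core** of $\Omega_k$ if the following holds. Whenever $A\cup B$ is divided into two parts, the lighter of weight $w$, at least $\epsilon w\,dn$ entries of $\Omega_k\cap(A\times B)$ have their row and column in different parts. If $\epsilon N>1$, splitting off one row or column shows that each row of a core has at least $\epsilon n$ of its entries, and each column at least $\epsilon d$.

**Example 1.** *Let $d=n$, and let $(i,j)\in\Omega_k$ when $i+j \bmod n$ falls in the $k$-th of $K$ equal arcs. Every row and column contains all classes equally. Each class contains a cyclic chain of $O(K)$ complete blocks of side $\Theta(n/K)$, and is an $\epsilon$-core with $\epsilon=K^{-O(1)}$.*

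Running times count real arithmetic operations, with Gaussian sampling and singular value decompositions as polynomial-cost primitives.

**Theorem 1.** *There is a randomized polynomial-time algorithm that clusters the observed entries of $Y$, with the following guarantee. Suppose **A1** and **A2** hold, and fix any family of $(1/L)$-cores of the classes that share no entries. With probability at least $1-1/L$:*

1. *Every cluster is a single outlier or a subset of one $\Omega_k$, $k\ge1$.*
2. *The entries of each core in the family lie in one cluster.*

*In particular, suppose that for each $k\geq 1$ the rows and columns met by $\Omega_k$ form a $(1/L)$-core. Then, with the same probability, $\Omega_0,\dots,\Omega_K$ are recovered exactly, and each $X^k$ is recovered on those rows and columns to entrywise accuracy $\eta$, in time $\mathrm{poly}(d,n,\log(1/\eta))$.*

**Example 2.** *If a class consists of two blocks with no common row or column, then $Y$ has the same law as when the blocks are different classes. So exact recovery needs some connectivity.*

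**Remark 1.** *The exponent $c$ is tiny and we have not optimized it. Theorem 1 is a complexity result, and we report no experiments. It does not cover noisy inliers, nearly linear sample sizes, or patterns that depend on the factors.*

Theorem 1 follows from a statement about one class, in which all other entries are unrestricted.

**Theorem 2.** *Let $X=U\Sigma V^\top$ be as in **A1**. Let $Y$ equal $X$ on a fixed unknown set $\Omega$, and let every other entry be missing or an arbitrary fixed number. Let $(A,B)$ be a $1/(2L)$-core of $\Omega$. Given $Y,r,\eta$, a randomized algorithm running in time $\mathrm{poly}(d,n,\log(1/\eta))$ lists $(dn)^{O(1)}$ triples $(A',B',\hat X)$. With probability at least $1-L^{-5}$, one of them has $A'\supseteq A$, $B'\supseteq B$, and $|\hat X_{ij}-X_{ij}|\le\eta$ on $A'\times B'$.*

A list is unavoidable, since the background may contain other low-rank matrices. Finally, every pattern consists of cores and a small remainder.

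**Corollary 1.** *Under **A1** and **A2** alone, with probability at least $1-1/L$, no cluster mixes classes, and at most $L^2$ clusters cover all but $2K\log_2(2dn)\,dn/L$ entries of $\Omega_1\cup\dots\cup\Omega_K$.*

All proofs are in Appendix A.

## 3 RELATED WORK

Earlier guarantees fall into three groups: (i) mixtures of low-rank models, (ii) robust PCA, and (iii) regression with mostly corrupted responses.

The first group includes [1, 2]. Chen, Ma, Poor and Chen [3] recover mixtures of low-rank matrices efficiently, but from dense Gaussian measurements. High-rank matrix completion [4] and list-decodable subspace recovery [5] give one label to a whole column.

In the second group, worst-case supports are allowed only when the corruptions are a small minority [6]. Larger fractions, even close to one, are tolerated when the corruptions have random positions and signs, or are independent and symmetric [7–9]. None of these results permits a background that is larger than the signal and just as structured. We know of no published algorithm for the setting of Theorem 1 or 2 that is polynomial in $r$ and in the inverse density.

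The third group assumes a known design, which here means a known subspace. See [10, 11] and their references. Our Lemma 1 is of this kind and uses the $\ell_1$ decoding argument of [12]. We include it as a tool.

We also borrow three ideas. Block-diagonalizing a family of matrices through a random element of its approximate commutant is due to Maehara and Murota [13]; see [14] for related uses in learning. Our choice of a hub row is a form of dependent random choice [15]. Gluing a subspace from its coordinate projections follows the viewpoint of [16]. The new ingredients are a proof that the commutant separates the signal from *every* background (Lemma 2), and moment identities in which the unknown pattern cancels (Lemma 3).

## 4 MOTIVATING APPLICATIONS

**Metagenomics.** The aim in [1] is classification without reference genomes, which corresponds to unknown subspaces. Reads are contiguous, so neighboring labels are strongly dependent. Theorem 1 allows both features.

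**Recommender Systems.** Which member of a household rates an item depends on the item's genre and on the household. Any such rule is covered, provided it is independent of the latent factors.

**Robust Learning.** Theorem 2 is a robust PCA guarantee in which a $1-N^{-c'}$ fraction of the entries, for a constant $c'>0$, may be overwritten by structured foreground.

## 5 BLIND SPLITTING ALGORITHMS

We describe the algorithm of Theorem 2. By rotation invariance, assume $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$. The algorithm first sets missing entries to zero and clips all entries to $[-L^3,L^3]$. With overwhelming probability this changes no entry of $X$.

Let $u_i,v_j$ be the rows of $U,V$, and let $V_t$ be the $t$-th column of $V$. We write $|\cdot|$ for Euclidean and Frobenius norms. Products and powers of vectors are entrywise. Put $p_i=\Sigma u_i$ and $a_i=|p_i|^2$. Row $i$ of $Y$ is
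$$x_i=o_i+m_i\cdot Vp_i,$$
where $m_i\in\{0,1\}^n$ marks row $i$ of $\Omega$, and the background $o_i$ is fixed and vanishes where $m_i=1$.

On $\mathbb R^n$ we use $\langle f,g\rangle=\frac1n\sum_jf_jg_j$, its norm $\|\cdot\|$, and the operator $(f\otimes f)g=\langle f,g\rangle f$. The distance between two subspaces is the operator norm of the difference of their projectors.

Write $\alpha\ll\alpha'$ if $\alpha\le\alpha'^{\,q}$ for a sufficiently large absolute constant $q$. Fix the following parameters in order, each within a constant factor of a power of $L$:
$$\epsilon=\tfrac1{2L},\quad \tau_0=\tfrac{\epsilon^2}{2},\quad \tau_1=\tfrac{\epsilon^2\tau_0^4}{800},\quad \beta=\tfrac{\epsilon^2\tau_1^2}{200},\qquad \beta\gg \tfrac1s\gg\delta_0\gg\delta_1\gg\delta_2 .$$
The constant $c$ is chosen last. To *guess* a quantity means to try all of its polynomially many values. A branch that meets an undefined step is dropped.

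### 5.1 SPLITTING WITH AN APPROXIMATE SUBSPACE

The routine SPLIT takes $y\in\mathbb R^m$, a subspace, and a tolerance $\eta$. For every integer $k\in[\beta m,m]$ and every power of two $\varrho\in[\eta,L^2]$, it does the following.

1. Set to zero the entries of a copy of $y$ that exceed $2L\varrho$ in magnitude. Project onto the subspace and multiply by $m/k$. Let $F$ be the set of coordinates where the result is within $\beta^4\varrho/2$ of $y$.
2. Find $\hat x$ in the subspace that minimizes the $\ell_1$ distance to $y$ on $F$, up to additive error $\eta$.

Call $\hat x$ *valid* if $\eta^{1/7}\le|\hat x|\le m$ and it is within $\sqrt\eta$ of $y$ on at least $\beta m$ coordinates. If none is valid, SPLIT rejects. Otherwise it takes a valid $\hat x$ and returns the set $\{i:|y_i-\hat x_i|\le\eta^{1/3}\}$, together with the least-squares fit to $y$ on that set.

**Lemma 1.** *Fix a column $j$, a set $S$ of $m$ rows with $1/m\ll\beta$, and $\eta\ll1/m$. Let $\omega=\{i\in S:(i,j)\in\Omega\}$. Except with probability $e^{-5L}+2m\eta^{1/8}$, the following holds for every $r$-dimensional subspace within $\eta$ of $\operatorname{span}U_S$. On input $Y_{S,j}$, SPLIT rejects if $|\omega|<\beta m$. Otherwise it returns $\omega$ and a vector within $m^2\eta$ of $X_{S,j}$. On the same event, any $\beta m$ or more rows of $U_S$ have smallest singular value at least $1$.*

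### 5.2 PURIFYING A ROW

Fix a set $R$ of at least $d/2$ training rows, and define
$$C=\operatorname*{avg}_{i\in R}x_i\otimes x_i,\qquad G=\operatorname*{avg}_{i\in R}m_i\otimes m_i,\qquad b_i=(Gm_i)\cdot V\Sigma^2p_i .$$
If there were no background, $Cx_i$ would be close to $b_i$. The routine PURIFY finds $b_i$ regardless. Given an accuracy $\delta$ and $\zeta\ll\delta$, it proceeds as follows.

1. Guess $D$, and let $E$ be the span of the top $D$ eigenvectors of $C$.
2. For $i\in R$ and $q\in\{2,4\}$, let $M_{i,q}$ be the compression to $E$ of multiplication by $x_i^q$. For symmetric operators $Z$ on $E$, put
$$\mathcal E(Z)=\operatorname*{avg}_{i\in R}\sum_{q}|M_{i,q}Z-ZM_{i,q}|^2 .$$
3. Draw $Z$ from the Gaussian density proportional to $\exp(-\frac12|Z|^2-\frac12\zeta^{-2}\mathcal E(Z))$. Compute an orthonormal eigenbasis of $Z$.
4. Given a row $x$ and a number $\hat a$, return $\sum_e\langle e,Cx\rangle e$, summed over the basis vectors $e$ with $|\langle e,C(x^3-3\hat ax)\rangle|\le\zeta^{1/3}$.

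**Lemma 2.** *Let $\zeta\ll\delta\le 1/L$ be fixed powers of $L$. There is a nonrandom $D$ such that, for each $i\notin R$, with probability at least $1-\delta$,*
$$\|\mathrm{PURIFY}(x_i,\hat a)-b_i\|\le\delta\quad\text{for all }\hat a\text{ with }|\hat a-a_i|\le\zeta .$$

### 5.3 CANCELLING THE PATTERN

The vector $b_i$ still carries the unknown profile $Gm_i$. To remove it, we use the Hermite polynomials
$$H_2^i=x_i^2-a_i,\qquad H_3^i=x_i^3-3a_ix_i,\qquad H_4^i=x_i^4-6a_ix_i^2+3a_i^2 .$$
The routine SEED evaluates them with estimates $\hat a_i$ in place of $a_i$.

1. Guess a *hub* row $h$. Draw a uniformly random set $I$ of $s$ other rows, and let $R$ consist of all remaining rows.
2. Guess $\hat a_h$ on a grid in $[0,L^4]$ fine enough for Lemma 2. Compute $\hat b_h$ by PURIFY with accuracy $\delta_2$.
3. For $i\in I$ and $q\in\{2,3\}$, compute
$$\hat a_i=\frac{\langle\hat b_h,x_i^3\rangle}{3\langle\hat b_h,x_i\rangle},\qquad \alpha_{i,q}=\frac{\langle\hat b_h,H^h_{q+1}H^i_q\rangle}{(q+1)!}.$$
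Discard $i$ if $|\langle\hat b_h,x_i\rangle|$ or $|\alpha_{i,3}|$ is below $\delta_2^{1/10}$. Sort the rest by decreasing $\alpha_{i,2}^3/\alpha_{i,3}^2$, and guess a prefix $S$.
4. For the $r$ smallest indices $l\in S$, compute $\hat b_l$ by PURIFY with accuracy $\delta_1$. Return $S$ and the column space of the matrix
$$\hat U_{il}=\frac{\langle\hat b_l,H_3^iH_2^h\rangle}{\langle\hat b_l,H_3^hH_2^i\rangle},\qquad i\in S.$$

**Lemma 3.** *There are a hub $h$ determined by $\Omega$ and the core, and a set $S$ determined by these and $I$, with the following property. With probability at least $1-L^{-7}$, some branch of SEED returns $S$ and a subspace within $\delta_0$ of $\operatorname{span}U_S$.*

### 5.4 REFINING AND SPREADING

Let $\hat Q$ be an orthonormal basis of the seed subspace. Draw a uniformly random set $J$ of $s^{20}$ columns, and apply SPLIT with tolerance $\delta_0$ to each $Y_{S,j}$, $j\in J$. Each accepted column gives a set $\omega_j$ and a fit $\hat x_j$. Run Gauss–Newton on the equations
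$$(Qw_j)_{\omega_j}=Y_{\omega_j,j},\qquad\text{subject to }\hat Q^\top(Q-\hat Q)=0,$$
starting from $Q=\hat Q$ and $w_j=\hat Q^\top\hat x_j$.

**Lemma 4.** *In the branch of Lemma 3, except with further probability $L^{-7}$, $t$ iterations bring $\operatorname{span}Q$ within $2^{-t}$ of $\operatorname{span}U_S$, for every $t$.*

Now apply SPLIT with the refined subspace to every column. The accepted fits form a completed block. Then alternate two steps until the block stops growing. Split every outside row against the block's top $r$ right singular vectors, and append the accepted fits. Do the same for the outside columns, using the left singular vectors. The final block is the triple listed by this branch.

## BROADER IMPACT

These results show that, for dense noiseless data with random factors, unknown subspaces and structured labels are not computational obstacles to splitting. Practical versions could help reference-free analysis of pooled samples. They could also separate the people who share an account, so pooling should not be relied on for privacy.

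## REFERENCES

[1] A. Pimentel-Alarcón and D. Pimentel-Alarcón, *Mixed-features vectors and subspace splitting*, ICLR, 2021.

[2] D. Pimentel-Alarcón, *Mixture matrix completion*, NeurIPS, 2018.

[3] Y. Chen, C. Ma, H. V. Poor and Y. Chen, *Learning mixtures of low-rank models*, IEEE Transactions on Information Theory, 2021.

[4] B. Eriksson, L. Balzano and R. Nowak, *High-rank matrix completion and subspace clustering with missing data*, arXiv:1112.5629, 2011.

[5] A. Bakshi and P. Kothari, *List-decodable subspace recovery: dimension independent error in polynomial time*, SODA, 2021.

[6] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky, *Rank-sparsity incoherence for matrix decomposition*, SIAM Journal on Optimization, 2011.

[7] E. Candès, X. Li, Y. Ma and J. Wright, *Robust principal component analysis?*, Journal of the ACM, 2011.

[8] A. Ganesh, J. Wright, X. Li, E. Candès and Y. Ma, *Dense error correction for low-rank matrices via principal component pursuit*, ISIT, 2010.

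[9] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer and S. Tiegel, *Consistent estimation for PCA and sparse regression with oblivious outliers*, NeurIPS, 2021.

[10] I. Diakonikolas, C. Gao, D. Kane, J. Lafferty and A. Pensia, *Information-computation tradeoffs for noiseless linear regression with oblivious contamination*, arXiv:2510.10665, 2025.

[11] S. Compton and T. Schramm, *Algorithms for adaptive and heteroskedastic linear regression at the computational threshold*, arXiv:2608.18402, 2026.

[12] E. Candès and T. Tao, *Decoding by linear programming*, IEEE Transactions on Information Theory, 2005.

[13] T. Maehara and K. Murota, *Algorithm for error-controlled simultaneous block-diagonalization of matrices*, SIAM Journal on Matrix Analysis and Applications, 2011.

[14] P. Chandra, A. Garg, N. Kayal, K. Mittal and T. Sinha, *Learning arithmetic formulas in the presence of noise: a general framework and applications to unsupervised learning*, arXiv:2311.07284, 2023.

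[15] J. Fox and B. Sudakov, *Dependent random choice*, Random Structures & Algorithms, 2011.

[16] D. Pimentel-Alarcón, N. Boston and R. Nowak, *Deterministic conditions for subspace identifiability from incomplete sampling*, ISIT, 2015.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[18] G. W. Stewart and J. Sun, *Matrix Perturbation Theory*, Academic Press, 1990.

## A PROOFS

Except with probability $e^{-10L}$, all $|u_i|$ and $|v_j|$ are at most $L$. We analyze the matrix in which only the background is clipped. On this event it is the algorithm's input.

Exponents written $O(1)$ are absolute and do not depend on the parameter hierarchy. An error is *negligible*, written $\approx$, if it is at most $N^{-1/8}$ times a power of $L$ that does not depend on $c$. Since $c$ is chosen last, negligible errors are smaller than any power of $L$ that we need.

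We use three standard facts [17, 18].

* By Chebyshev's inequality, an average of at least $N/2$ independent vectors, with second moments bounded by a power of $L$, differs negligibly from its mean. The failure probability can be any prescribed negative power of $L$.
* A perturbation of norm $e$ moves a spectral or singular subspace with gap $g$ by $O(e/g)$ (Davis–Kahan, Wedin).
* An $r\times r$ standard Gaussian matrix has smallest singular value below $t$ with probability at most $r^{3/2}t$.

### Proof of Lemma 1

Write $U=U_S$, $\theta=\Sigma v_j$ and $\gamma=\beta^4$, and let $o_i$ denote the background values in this column. Slabs in $\mathbb R^{r+1}$ have VC dimension $O(r)$, and the VC inequality applies to independent points that are not identically distributed. Hence, both for $c_i=0$ and for $c_i=o_i$,
$$\#\{i:|c_i-u_i^\top\xi|\le t\}\le m\,(t/|\xi|+\gamma)\quad\text{for all }\xi\ne0,\ t>0,\tag{1}$$
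except with probability $e^{-6L}$. So any $\beta m$ rows include $\beta m/2$ with $|u_i^\top\xi|\ge\beta|\xi|/4$. This proves the singular value claim.

Except with probability $2m\eta^{1/8}$, we also have
$$|\theta|\ge\eta^{1/8},\qquad |o_i-u_i^\top\theta|>\eta^{1/4}\quad(i\notin\omega).\tag{2}$$
Let $\hat U$ be the projection of $U$ onto the input subspace. It is a basis of that subspace, within $\eta L\sqrt m$ of $U$.

*If $|\omega|\ge\beta m$, some $\hat x$ is valid.* Take $k=|\omega|$ and $\varrho\le|\theta|<2\varrho$. The truncated copy $y'$ differs from $y$ only in the background. Given $\theta$, Bernstein's inequality puts $U^\top U/m$ within $L^{O(1)}/\sqrt m$ of the identity, and $U^\top y'/m$ within $\varrho L^{O(1)}/\sqrt m$ of $(k/m)\theta$, except with probability $e^{-6L}$. So the rescaled projection is entrywise within $\gamma\varrho/2$ of $U\theta$.

Thus $F\supseteq\omega$, and (1) gives $|F\setminus\omega|\le2\gamma m$. For every $\xi$,
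$$\sum_{\omega}|u_i^\top\xi|-\sum_{F\setminus\omega}|u_i^\top\xi|\ge(\beta^2/8-2\gamma L)\,m|\xi|\ge\beta^2m|\xi|/10 .$$
With $\hat U$ in place of $U$, the same holds with $20$ in place of $10$. The residual of $\hat U\theta$ on $\omega$ has $\ell_1$ norm at most $mL^3\eta$. By the triangle inequality, the $\ell_1$ fit is within $m^3\eta$ of $U\theta$, so it is valid.

*Every valid $\hat x$ gives the right answer.* Write $\hat x=\hat U\theta'$. Then $\eta^{1/7}/m\le|\theta'|\le2m$, so $U\theta'$ is within $2\sqrt\eta$ of $y$ on $\beta m$ coordinates. By (1), at most $\beta m/2$ of these are background. Applying (1) to $\theta'-\theta$ on the others gives $|\theta'-\theta|\le8\sqrt\eta/\beta$.

So $\hat x$ is entrywise within $\eta^{1/3}$ of $U\theta$. By (2), the returned set is exactly $\omega$. In particular $|\omega|\ge\beta m$. Least squares on $\omega$ then has error at most $m^2\eta$, by the singular value claim. ∎

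### Proof of Lemma 2

Put $\tau=\delta/(4L^4)$.

**Step 1: the space $E$ splits into two parts.** Diagonalize
$$\operatorname*{avg}_{i\in R}o_i\otimes o_i=\sum_a\mu_a\psi_a\otimes\psi_a,\qquad G=\sum_b\lambda_b\phi_b\otimes\phi_b .$$
Averaging over the independent centered vectors $u_i$ gives
$$C\approx\sum_a\mu_a\,\psi_a\otimes\psi_a+\sum_{b,t}\lambda_b\sigma_t^2\,(\phi_bV_t)\otimes(\phi_bV_t)=:\sum_\alpha\nu_\alpha f_\alpha\otimes f_\alpha .$$
Call the $\psi_a$ *background* vectors and the $\phi_bV_t$ *signal* vectors. The weights $\nu_\alpha$ are nonrandom and sum to at most $2L^6$.

The terms with $\nu_\alpha<N^{-1/8}$ have total operator norm at most $N^{-1/8}(1+\sum_t\max_jV_{jt}^2)$, which is negligible. At most $2L^6N^{1/8}$ terms remain. Their factors $\psi_a,\phi_b$ are entrywise at most $L^3N^{1/16}$, because $\mu_a\psi_a(j)^2\le L^6$ and $\lambda_b\phi_b(j)^2\le1$. So their Gram matrix has mean the identity and expected squared Frobenius deviation $O(L^{24}N^{-1/2})$. They are orthonormal up to negligible error.

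Some subinterval of $[\tau,2\tau]$ of length $\tau^2/(3L^6)$ contains no weight. Let $D\le2L^6/\tau$ count the weights above it. By Davis–Kahan, $E$ has an orthonormal basis $\hat f_\alpha\approx f_\alpha$, indexed by these weights, with $C\hat f_\alpha\approx\nu_\alpha f_\alpha$.

We use this basis in the analysis. Subscripts $0$ and $1$ denote background and signal coordinates, and $P$ is the projector onto the signal coordinates.

**Step 2: the form $\mathcal E$ detects the split.** For $v\sim\mathcal N(0,I)$, $a=|p|^2$ and $w=p/|p|$,
$$\mathbb E(p^\top v)^2vv^\top=a(I+2ww^\top),\qquad \mathbb E(p^\top v)^4vv^\top=3a^2(I+4ww^\top).$$
Let $\bar M_{i,q}$ have entries $\mathbb E_V\langle f_\alpha,x_i^qf_{\alpha'}\rangle$. Its off-diagonal blocks vanish, because each term in them is odd in some $v_j$. Moreover
$$\bar M_{i,2}=O_{i,2}+a_i(W_i+2\Gamma_i),\qquad \bar M_{i,4}=O_{i,4}+3a_i^2(W_i+4\Gamma_i).$$
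Here $O_{i,q}$ and $W_i$ are nonrandom, with entries $\mathbb E_V\langle f_\alpha,o_i^qf_{\alpha'}\rangle$ and $\mathbb E_V\langle f_\alpha,m_if_{\alpha'}\rangle$. The matrix $\Gamma_i$ is supported on the signal block. Its entries are $\langle\phi_b,m_i\phi_{b'}\rangle w_tw_{t'}$, with $w=p_i/|p_i|$.

Write $[M,Z]=MZ-ZM$. Apply Chebyshev's inequality over the columns, in mean square over $i$, and then over the rows. As quadratic forms,
$$\mathcal E\approx\bar{\mathcal E},\qquad\bar{\mathcal E}(Z):=\operatorname*{avg}_{i\in R}\sum_q\mathbb E\,|[\bar M_{i,q},Z]|^2 .$$
Since each $\bar M_{i,q}$ is block diagonal, $\bar{\mathcal E}(P)=0$.

For a lower bound, condition on the direction of $u_i$. This fixes $\Gamma_i$, while $a_i$ is a $\chi^2_r$ variable times a factor of at least $L^{-2}$. So $a_i$ and $3a_i^2$ have conditional variances at least $L^{-8}$. The conditional contribution of row $i$ is therefore at least
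$$L^{-8}\big(|[W_i+2\Gamma_i,Z]|^2+|[W_i+4\Gamma_i,Z]|^2\big)\ge L^{-8}|[\Gamma_i,Z]|^2\ge L^{-8}|\Gamma_iZ_{10}|^2 .$$
The background has dropped out. By Jensen's inequality, $\bar{\mathcal E}(Z)\ge L^{-8}|\bar\Gamma Z_{10}|^2$, where $\bar\Gamma=\operatorname{avg}_i\mathbb E\,\Gamma_i$.

The matrix $\mathbb Eww^\top$ is diagonal, with diagonal entries at least $L^{-5}$. By Cauchy–Schwarz, $\operatorname{avg}_i\langle\phi,m_i\phi\rangle\ge\langle\phi,G\phi\rangle$ for every $\phi$. Every retained $\lambda_b$ is at least $\tau L^{-2}$. Thus $\bar\Gamma\succeq\tau L^{-7}I$ on the signal block, and
$$\bar{\mathcal E}(Z)\ge\tau^2L^{-22}|Z_{10}|^2.\tag{3}$$

**Step 3: each eigenvector of $Z$ lies almost entirely in one part.** We may assume both parts are nonzero. The sampled $Z$ satisfies $\mathbb E[|Z|^2+\zeta^{-2}\mathcal E(Z)]\le D^2$. By Markov's inequality and (3), $|Z_{10}|\le\zeta^{3/4}$ except with probability $\delta/4$.

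Condition on the component of $Z$ orthogonal to $P$. Since $\mathcal E(P)\approx0$, the coefficient of $P/|P|$ is Gaussian with variance at least $1/2$. It shifts the spectrum of $Z_{11}$ and leaves $Z_{00}$ fixed. So the two spectra are $\zeta^{1/4}$ apart, except with probability $2D^{5/2}\zeta^{1/4}\le\delta/4$.

Let $e=(e_0,e_1)$ be a unit eigenvector with eigenvalue $\lambda$. Both $(Z_{00}-\lambda)e_0$ and $(Z_{11}-\lambda)e_1$ have norm at most $\zeta^{3/4}$, and $\lambda$ is at least $\zeta^{1/4}/2$ from one of the spectra. Hence either $|e_0|\le2\sqrt\zeta$ (*signal type*) or $|e_1|\le2\sqrt\zeta$ (*background type*).

**Step 4: the test selects the right eigenvectors.** Fix $i\notin R$. By Chebyshev's inequality over the columns, the coordinates in $E$ of $Cx_i$ and $Cx_i^3$ are, up to negligible error,
$$(y_0,\,y_1)\quad\text{and}\quad(y_0',\,3a_iy_1).$$
Here $y_0=(\mu_a\langle\psi_a,o_i\rangle)_a$ and $y_0'=(\mu_a\langle\psi_a,o_i^3\rangle)_a$ are nonrandom, and $y_1=(\lambda_b\sigma_t^2\langle\phi_b,m_i\rangle p_{it})_{b,t}$. All have norm $L^{O(1)}$. For every admissible $\hat a$, the tested quantity is within $L^{O(1)}\zeta$ of
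$$e_0^\top y_0'-3a_i\,e_0^\top y_0 .$$
Every eigenvector of signal type therefore passes.

The eigenvectors are independent of $a_i$, and $a_i$ lies in a given interval of length $t$ with probability at most $L\sqrt t$. So, except with probability $2DL\zeta^{1/12}\le\delta/4$, every eigenvector with $|e_0^\top y_0|\ge\zeta^{1/6}$ fails. Each other eigenvector of background type adds at most $2\zeta^{1/6}$ to the output.

The output is thus within $\delta/2$ of $\sum_{b,t}(y_1)_{b,t}\,\phi_bV_t$. This is the expansion of $b_i$, with some terms of weight $\lambda_b\sigma_t^2\le2\tau$ omitted. The omitted part has norm at most $2\tau\sum_t|p_{it}|\max_j|V_{jt}|\le2\tau L^4=\delta/2$. ∎

### Proof of Lemma 3

**Choosing the hub.** Let $\Lambda_i$ be the support of $m_i$. For $h\in A$, put $A_h=\{i\in A:\langle m_i,m_h\rangle\ge\tau_0\}$, which contains $h$. Put $\vartheta(\tau)=\epsilon^2\tau^2/100$. Call an ordered pair of columns in $\Lambda_h$ *$\tau$-thin* if fewer than $\vartheta(\tau)d$ rows $i\in A_h$ have both columns in $\Lambda_i$. We claim that some $h\in A$ satisfies
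$$\#\{\tau\text{-thin pairs}\}\le\tau^2n^2/16\qquad\text{for }\tau=\tau_0\text{ and }\tau=\tau_1.\tag{4}$$

Suppose $k$ rows of $A$ have pairwise overlaps $\langle m_i,m_{i'}\rangle<\tau_0$, and let $t\ge k\epsilon$ be the sum of their densities. Then
$$t^2\le\Big\|\sum m_i\Big\|^2\le t+k^2\epsilon^2/2\le t+t^2/2,$$
so $k\le2/\epsilon$.

Now fix a pair of columns, and consider the hubs for which it is $\tau$-thin. Each such hub has overlap at least $\tau_0$ with fewer than $\vartheta d$ of them. Selecting hubs greedily shows that there are at most $2\vartheta d/\epsilon$ in all. Since $|A|\ge\epsilon d$, a random hub has on average at most $2\vartheta n^2/\epsilon^2=\tau^2n^2/50$ thin pairs. Markov's inequality gives (4). Fix such an $h$.

Let $\tau\in\{\tau_0,\tau_1\}$, and suppose rows $i$ and $l$ both have overlap at least $\tau$ with $h$. By (4), at least $\tau^2n^2/2$ pairs in $(\Lambda_i\cap\Lambda_h)\times(\Lambda_l\cap\Lambda_h)$ are not thin. Each is contained in at least $\vartheta d/2$ rows of $R$. Hence
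$$\langle m_im_h,Gm_l\rangle\ge\epsilon^2\tau^4/400.\tag{5}$$

**Choosing $S$.** Put $g_i=\langle m_im_h,Gm_h\rangle$, so that $g_i\le\langle m_i,m_h\rangle$. By (5), $g_i\ge2\tau_1$ on $A_h$. Some open subinterval of $[\tau_1,2\tau_1]$ of length $\tau_1/(s+1)$ contains no $g_i$ with $i\in I$. Let $S$ consist of the rows of $I$ above that interval. Then
$$S\supseteq A_h\cap I,\qquad \langle m_i,m_h\rangle\ge\tau_1\quad(i\in S).\tag{6}$$

Let $\omega_j=\{i\in S:(i,j)\in\Omega\}$, and call a pair in $\Lambda_h$ *thick* if it is not $\tau_1$-thin. Since $\beta=\vartheta(\tau_1)/2$, Hoeffding's inequality for the sample $I$ gives, except with probability $e^{-L}$,
$$|\omega_j\cap\omega_{j'}|\ge\beta s\quad\text{for every thick pair}.\tag{7}$$
In particular $|S|\ge\beta s$. Fix such an $I$. The set $S$ is now nonrandom.

**The identities.** Put $\rho_{ii'}=p_i^\top p_{i'}$ and $z_{il}=p_i^\top\Sigma^2p_l$. With the true values $a_i$, and for $q\in\{2,3\}$,
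$$\langle b_l,x_i\rangle\approx\langle m_i,Gm_l\rangle z_{il},\qquad\langle b_l,x_i^3\rangle\approx3a_i\langle m_i,Gm_l\rangle z_{il},\tag{8}$$
$$\langle b_l,H^i_{q+1}H^{i'}_q\rangle\approx(q+1)!\,\langle m_im_{i'},Gm_l\rangle\,z_{il}\,\rho_{ii'}^{\,q}.\tag{9}$$

Given $U$, each left side averages $n$ independent terms, so it suffices to compute their means. The $j$-th entry of $b_l$ is linear in $v_j$, which gives (8).

In (9), suppose first that one or both of the entries in column $j$ are background. The mean is then zero, because a linear function is orthogonal to constants and to Hermite polynomials of degree at least two. If both entries are signal, apply Gaussian integration by parts, $H_{q+1}'=(q+1)H_q$, and $\mathbb E[H^i_qH^{i'}_{q'}]=q!\,\rho_{ii'}^{\,q}\mathbf 1_{q=q'}$. This gives (9).

**Correctness of SEED.** Except with probability $L^{-8}$, all $|\rho_{hi}|$ and $|z_{hi}|$ with $i\in I\cup\{h\}$ are at least $s^{-4}$, and the $r$ vectors $u_l$ of step 4 have smallest singular value at least $1/s$. Also assume (8), (9) and Lemma 2 for all rows involved. Take the branch with the right $h$, $\hat a_h$ and dimensions $D$.

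By (8), every row that is not discarded has $|\hat a_i-a_i|\le\sqrt{\delta_2}$. By (9), its $\alpha_{i,q}$ is within $L^{O(1)}\sqrt{\delta_2}$ of $g_iz_{hh}\rho_{hi}^{\,q}$. Its sorting key is therefore within $\delta_2^{1/10}$ of $g_iz_{hh}$, and $z_{hh}>0$. No row of $S$ is discarded, since $\langle m_i,Gm_h\rangle\ge g_i\ge\tau_1$. The gap that defines $S$ makes it a prefix.

As $\delta_2\ll\delta_1$, the estimates $\hat a_l$ are accurate enough for Lemma 2 in step 4. By (9), the numerator and denominator of $\hat U_{il}$ are within $L^{O(1)}\delta_1$ of $z_{il}$ and $z_{hl}$, respectively, times the *same* factor
$$6\langle m_im_h,Gm_l\rangle\rho_{hi}^2 .$$
By (5) and (6), this factor is at least $s^{-9}$. Hence $\hat U$ is within $s^{O(1)}\delta_1$ of $(z_{il}/z_{hl})_{i,l}=U_S\Theta$, where $\Theta$ has columns $\Sigma^4u_l/z_{hl}$. The smallest singular value of $U_S\Theta$ is at least $s^{-2}$. Since $\delta_1\ll\delta_0$, the column spaces are within $\delta_0$. ∎

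### Proof of Lemma 4

Let $T=\{j\in[n]:|\omega_j|\ge\beta|S|\}$. By (7), $T$ contains every column that belongs to a thick pair. By (4), at most $\tau_1n/4$ columns of $\Lambda_h$ have more than $\tau_1n/4$ thin partners. Call the other columns of $\Lambda_h$ *central*. They all lie in $T$, and $|\Lambda_h\cap B|\ge\epsilon n$, so
$$|T\cap B|\ge\epsilon n/2.\tag{10}$$
By Lemma 1 and $\delta_0\ll1/s$, except with probability $L^{-8}$, SPLIT accepts exactly the columns in $J\cap T$ and returns their true sets $\omega_j$.

**Gluing.** For $\Delta\in\mathbb R^{S\times r}$ and $j\in T$, let
$$e_j=\min_{\Xi\in\mathbb R^{r\times r}}|(\Delta-U_S\Xi)_{\omega_j}|,$$
attained at $\Xi_j$. Put $\bar e(\Delta)^2=\frac1n\sum_{j\in T}e_j^2$. At most $\tau_1n/4$ columns are *heavy*, meaning that $e_j>2\bar e/\sqrt{\tau_1}$.

Pick a central column $j_0$ that is not heavy. By (6), for each $i\in S$ some $j\in\Lambda_i\cap\Lambda_h$ is not heavy and forms a thick pair with $j_0$. By (7) and the last claim of Lemma 1, $|\Xi_j-\Xi_{j_0}|\le e_j+e_{j_0}$. So row $i$ of $\Delta-U_S\Xi_{j_0}$ has norm at most $6L\bar e/\sqrt{\tau_1}$. Summing over the rows,
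$$\min_\Xi|\Delta-U_S\Xi|\le s\,\bar e(\Delta).\tag{11}$$

**The Jacobian.** The equations have the exact solution
$$Q^*=U_S(\hat Q^\top U_S)^{-1},\qquad w_j^*=\hat Q^\top U_S\Sigma v_j,$$
which is within $s^{O(1)}\delta_0$ of the starting point. The Jacobian there maps $(\Delta,(\xi_j))$, with $\hat Q^\top\Delta=0$, to the vectors $(\Delta w_j^*+Q^*\xi_j)_{\omega_j}$.

Put $\Delta'=\Delta\hat Q^\top U_S\Sigma$, and let $\Pi_j$ project onto the orthogonal complement of $\operatorname{span}U_{\omega_j}$. The squared norm of the image is at least
$$\sum_{j\in J\cap T}|\Pi_j\Delta'_{\omega_j}v_j|^2 .$$
Given $U$, this quadratic form in $\Delta'$ has mean $|J|\,\bar e(\Delta')^2$ over $J$ and $V$. The matrix of each summand has expected squared Frobenius norm at most $s^2$. By Chebyshev's inequality, the form deviates from its mean by at most $|J|s^{-3}|\Delta'|^2$ for all $\Delta'$, except with probability $L^{-8}$.

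Since $\hat Q^\top\Delta'=0$, (11) gives $\bar e(\Delta')\ge|\Delta'|/(2s)$. The norm of the image therefore controls $|\Delta|$ up to a factor $s^{O(1)}$. It then controls $(\xi_j)$ as well, because each $Q^*_{\omega_j}$ has smallest singular value at least $1/s$. So the Jacobian has smallest singular value $\mu\ge s^{-O(1)}$.

**Convergence.** The equations are bilinear. At distance $e$ from the solution, the Jacobian changes by at most $e$ and the Taylor remainder is at most $e^2/2$. If $e\le\mu/2$, one Gauss–Newton step leaves distance at most $e^2/\mu\le e/2$. The starting point qualifies because $\delta_0\ll1/s$. ∎

### Proof of Theorem 2

There are polynomially many branches. Follow the branch of Lemma 3. We may assume $\eta\ll1/(dn)$.

Consider the ideal spreading process that starts from $S\times T$. It appends a row or column when at least a $\beta$ fraction of its entries across the current block lie in $\Omega$. Its blocks depend only on $\Omega$ and $S$, and it makes $O((d+n)^2)$ calls to SPLIT. By a union bound, Lemma 1 and its transpose hold for all these calls.

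Each block of $X$ in this process has $r$-th singular value at least $1/L$. So each round multiplies the error by at most $(dn)^{O(1)}$. Use Lemma 4 to start from accuracy $\eta\,(dn)^{-q(d+n)}$, for a large constant $q$, and use the running error bound as the tolerance of SPLIT. By induction, the algorithm follows the ideal process and ends with error at most $\eta$.

It remains to see that the final block contains the core. By (10), the reached part of $A\cup B$ has weight at least $\epsilon/2$. Suppose the unreached part has weight $w\in(0,2]$. Since the process has stopped, at most $\beta w\,dn$ entries cross between the two parts. The core condition requires at least
$$\epsilon\min\{\epsilon/2,w\}\,dn\ge\epsilon^2w\,dn/4,$$
a contradiction. The failure probabilities sum to less than $L^{-5}$. ∎

### Proof of Theorem 1

Divide the columns into $O(L)$ groups of size at most $n/(2L)$. Put $\eta_1=(dn)^{-qr}$ for a large constant $q$. For each group, do the following.

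1. Erase its columns and run the algorithm of Theorem 2 with accuracy $\eta_1^3$.
2. For each listed triple, let $\hat{\mathbb U}$ be the top $r$-dimensional left singular subspace of $\hat X$. Apply SPLIT with $\hat{\mathbb U}$ and tolerance $\eta_1^2$ to each erased column $j$.
3. If SPLIT returns a set $F$ of more than $r$ observed entries, and the unclipped $Y_{F,j}$ is within $\eta_1$ of $\hat{\mathbb U}_F$, link these entries together.

Repeat with rows and columns exchanged. The clusters are the connected components of the links.

**No link is false.** This is a quantitative form of Lemma 2 in [1]. We may assume $K\le dn$. Except with probability $1/(dn)$, any $r$ or fewer rows of any $U^k$ have smallest singular value at least $(dn)^{-r-3}$. Condition on the $U^k$ and on all data outside the erased group, together with the list.

A false link yields a set $\omega$ of $r+1$ entries of column $j$, not contained in one $\Omega_k$ with $k\ge1$, such that $Y_{\omega,j}$ is within $\eta_1$ of $\hat{\mathbb U}_\omega$. For each such $\omega$, fix a unit vector $\nu\perp\hat{\mathbb U}_\omega$. The false link forces $|\nu^\top Y_{\omega,j}|\le\eta_1$.

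Now $\nu^\top Y_{\omega,j}$ is a sum of independent contributions, one from each class and one from each outlier. Some contribution has coefficients of norm at least $(r+1)^{-1/2}$, and each class supplies at most $r$ entries. The sum therefore has density at most $L\sqrt{r+1}\,(dn)^{r+3}$. A union bound over the $(dn)^{O(r)}$ choices of $\omega$, $j$ and triple proves claim 1 when $q$ is large.

**Every core is linked.** Fix a core $(A,B)$ of $\Omega_k$ in the family. Condition on all other classes and on the outliers, which then form a fixed background. Erasing a group removes at most $(wd)\cdot n/(2L)$ entries from a cut whose lighter part has weight $w$. What remains is a $1/(2L)$-core, so Theorem 2 applies.

The successful triple has $A'\supseteq A$, and $A'$ is the output of the ideal process, which does not depend on $U^k,V^k$. Each erased column in $B$ has at least $d/L\ge\beta|A'|$ entries of $\Omega_k$ in $A'$. By Lemma 1 they are all linked. The same holds for the rows. A core is connected, so its entries lie in one cluster.

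Each core has at least $dn/L^2$ entries, so the family has at most $L^2$ members. The total failure probability is $O(L\cdot L^2\cdot L^{-5})$. This proves claim 2.

**Recovering the matrices.** Under the final hypothesis, the nonsingleton clusters are exactly $\Omega_1,\dots,\Omega_K$. For each $k$, set all entries outside $\Omega_k$ to zero and run a single branch of the algorithm of Theorem 2. No guess is needed. The hub and the set $S$ are computed from the known pattern. With zero background, Chebyshev's inequality gives $Cx_i\approx b_i$ and $\|x_i\|^2/\|m_i\|^2\approx a_i$ for $i\in S\cup\{h\}$, and these estimates replace PURIFY. The proofs of Lemmas 3 and 4 and Theorem 2 show that this branch returns $X^k$ to accuracy $\eta$. ∎

### Proof of Corollary 1

For each class, start from all rows and columns. Divide any part that has a division violating the $(1/L)$-core condition, and repeat. Every final part is a core or contains no entries.

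A division whose lighter side has weight $w$ loses fewer than $w\,dn/L$ entries. The total weight is $2$, and each row or column is on the lighter side at most $\log_2(2dn)$ times. So each class loses at most $2\log_2(2dn)\,dn/L$ entries. The resulting cores share no entries, so there are at most $L^2$ of them. Apply Theorem 1 to this family. ∎
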